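\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\title{Componentwise residuals: Lipschitzian error bounds without constraint qualifications for almost all data of every sparsity pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
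\maketitle

\begin{abstract}
We study the system $Ax=b$, $x\in\K$, where $\K$ is any closed convex set and the zeros and signs of $(A,b)$ are prescribed. Such a pattern can force Slater's condition to fail. The best error bound in terms of $\norm{Ax-b}$ may then have an exponentially small H\"older exponent, or none, whatever the magnitudes of the nonzero entries.

We measure instead the \emph{componentwise relative} residual of a point of $\K$. For every $\K$, every pattern and almost all feasible data, we obtain an error bound that is Lipschitzian on bounded subsets of $\K$. Under independent random relative perturbations of the data, the constant is explicit with high probability, for residuals below an explicit threshold. It is cubic in the number of nonzero entries and in the logarithm of the dynamic range of the point, and it does not depend on $\K$. For semialgebraic $\K$ and almost all data, a small residual controls the relative error of every coordinate, with one constant on all of $\K$. Finally, for the usual residual, a closed convex cone has H\"olderian (Lipschitzian) error bounds on bounded sets for almost all feasible data of every pattern if and only if it has them for the coordinate subspaces.

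\medskip
\noindent\textbf{Keywords:} error bounds, componentwise backward error, sparsity, smoothed analysis, distance to ill-posedness, facial reduction.
\end{abstract}

\section{Introduction}
The subject of this paper is the feasibility problem
\begin{equation}\label{eq:feas}\tag{Feas}
\text{find}\quad x\in\F:=\{x\in\K\mid Ax=b\},
\end{equation}
where $\K\subseteq\R^n$ is closed and convex, $A\in\R^{m\times n}$ and $b\in\R^m$. In the main applications $\K$ is a cone. Given a point of $\K$ that nearly satisfies the equations, we ask how far it is from $\F$.

For a feasible problem with polyhedral $\K$, Hoffman \cite{Hof} proved that $\dist(x,\F)\le\kappa\norm{Ax-b}$ on $\K$. For positive semidefinite matrices, Sturm \cite{Stu} proved that
\begin{equation}\label{eq:sturm}
\dist(x,\F)\le\kappa\,\bigl(\dist(x,\K)+\norm{Ax-b}\bigr)^{2^{-d}}
\end{equation}
on bounded sets, where $d$ is the singularity degree. Neither result needs a constraint qualification. Louren\c{c}o \cite{Lou} asked which other cones admit such bounds. He introduced amenable cones and facial residual functions, and used them to extend \eqref{eq:sturm} to symmetric cones. Later work showed that hyperbolicity cones are amenable \cite{LRS} and computed residual functions for the exponential cone \cite{LLP1} and the $p$-cones \cite{LLP2}. Explicit constants in the semidefinite case were studied recently in \cite{NLL}.

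This approach calls for a separate analysis of each cone, and the resulting bounds can be very weak. For dense data one may answer that almost every feasible problem satisfies Slater's condition, see \cite{DJS}. That answer is not available once the zero entries are prescribed. As Example~\ref{ex:sturm} shows, the worst exponent in \eqref{eq:sturm} can occur for \emph{all} values of the nonzero coefficients. Ill-posedness is also common in practice: Ord\'o\~nez and Freund \cite{OF} found that 71\% of the NETLIB linear programs have infinite condition measure.

For sparse linear systems, numerical analysts use the residual of Oettli and Prager \cite{OP},
\begin{equation}\label{eq:omega}
\omega(x)=\max_{i}\frac{|(Ax-b)_i|}{|b_i|+\sum_j|A_{ij}x_j|},\qquad 0/0:=0.
\end{equation}
It is the smallest relative change of the individual coefficients that makes $x$ a solution. Thus it is the appropriate residual when the coefficients have been rounded or measured and the zeros are exact. We show that, for almost all data with a given pattern, the error is \emph{linear} in $\omega$. No property of $\K$ beyond closedness and convexity is needed.

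\subsection{The contributions of this paper}
Fix the zeros and signs of $(A,b)$, and let $M$ be the number of nonzero entries. Let $\ell(x)$ be the least integer $\ell\ge1$ such that $\norm{x}\le2^\ell$ and every nonzero coordinate of $x$ has absolute value at least $2^{-\ell}$.

\begin{enumerate}
\item Suppose that the logarithms of the $M$ magnitudes are independent, with densities at most $\phi$, where $\phi\ge1$. Our main result (Theorem~\ref{thm:main}) says that, with probability at least $1-\eta$,
\[
\dist(x,\F)\le\kappa(x)\,\omega(x)\,(1+\norm{x}),\qquad
\kappa(x)=\frac{5000\,\phi\,M^3\ell(x)^3}{\eta},
\]
simultaneously for all $x\in\K$ with $\kappa(x)\omega(x)\le1$. The constant does not involve $\K$, the dimension, the singularity degree or the sizes of the coefficients. Some power of $\ell(x)$ is necessary (Example~\ref{ex:range}).

\item For almost all feasible data there is a constant $\kappa$ such that
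\[
\dist(x,\F)\le\kappa\,\omega(x)\,(1+\norm{x})\log^3(2+\norm{x})\qquad\text{for all }x\in\K,
\]
see Theorem~\ref{thm:global}. If $\K$ is semialgebraic, the logarithm disappears. Moreover, a point of $\K$ with small $\omega(x)$ then agrees with a feasible point up to a relative error $\kappa\omega(x)$ in \emph{every coordinate} (Theorem~\ref{thm:sa}). This covers symmetric, homogeneous, hyperbolicity, doubly nonnegative and copositive cones.

\item For almost all data of each pattern, we also answer Louren\c{c}o's question in terms of the usual residual. A cone admits H\"olderian error bounds in this sense exactly when it admits them for the finitely many coordinate subspaces, and the same is true of Lipschitzian bounds (Corollary~\ref{cor:char}).

\item These results rest on one estimate (Theorem~\ref{thm:tube}). For any closed convex set, the probability that a relative perturbation of logarithmic size less than $\epsilon$ can change the solvability of $Ax=b$ in that set is at most $16M\phi\epsilon$.
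\end{enumerate}

The results have two limitations. First, a small $\omega(x)$ is a stronger requirement than a small $\norm{Ax-b}$. For instance, an equation with a single term must hold exactly. Second, exceptional data do exist (Example~\ref{ex:exc}), and problems with special coefficients may be among them. For such problems one still needs worst-case bounds such as those of \cite{Stu,Lou}.

The closest earlier work concerns condition numbers. Renegar \cite{Ren} bounded the sensitivity of linear programs by the normwise distance to ill-posedness. In the smoothed framework of Spielman and Teng \cite{ST}, that distance was analysed under dense Gaussian perturbations by Dunagan, Spielman and Teng \cite{DST}. Amelunxen and B\"urgisser \cite{AB} gave an average-case analysis for arbitrary regular cones. In our setting the normwise distance can be zero with probability one. Structured distances were characterized by Pe\~na \cite{Pen} and Lewis \cite{Lew}. Cheung and Cucker \cite{CC} proved polynomial smoothed bounds on componentwise condition numbers of sparse square linear systems, which is the case $\K=\R^n$, $m=n$. For semialgebraic $\K$, Ioffe's Sard theorem \cite{Iof} gives generic regularity near each individual solution, without uniformity or explicit constants.

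Section~\ref{sec:prel} fixes the setting, and Section~\ref{sec:tube} proves the probability estimate. Section~\ref{sec:err} contains the error bounds and examples showing their limits. Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prel}
\subsection{Basic definitions and assumptions}
The norm is Euclidean, $\dist(x,\emptyset)=\infty$, and $e_i$ is the $i$-th unit vector. Absolute values of vectors, and inequalities between them, are taken coordinatewise. We write $[n]=\{1,\dots,n\}$.

We collect the data in the matrix $D=(-b\mid A)$, whose columns are indexed by $0,\dots,n$. Every $x\in\R^n$ is given the extra coordinate $x_0=1$, which does not count towards its norm. The residual $r(x)=Ax-b$ then satisfies $r_i(x)=\sum_{j=0}^nD_{ij}x_j$.

A \emph{pattern} prescribes the sign, in $\{-1,0,1\}$, of every entry of $D$. Let $M_i$ be the number of nonzero entries in row $i$, so that $M=\sum_iM_i$. The data with a given pattern are parametrized by the vector $\theta\in\R^M$ of the numbers $\log|D_{ij}|$, $D_{ij}\ne0$. We put
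\[
d(D,D')=\norm{\theta-\theta'}_\infty.
\]
``Almost all'' refers to Lebesgue measure on $\R^M$.

\begin{assumption}
The set $\K$ is nonempty, closed and convex, and a pattern with $M\ge1$ is fixed. In probabilistic statements, the coordinates of $\theta$ are independent with densities bounded by $\phi\ge1$, the set $\K$ is not random, and $0<\eta<1$.
\end{assumption}

For example, one may take arbitrary data and multiply each entry by its own factor $e^{\sigma g}$, with $g$ standard Gaussian and $0<\sigma\le1$. Then $\phi=1/\sigma$ is admissible.

\begin{example}[Singularity forced by the pattern]\label{ex:sturm}
The following is Sturm's example \cite{Stu} with arbitrary positive coefficients. For a positive semidefinite matrix $X$ of order $q\ge2$, impose
\[
a_1X_{11}=b_1,\qquad a_kX_{kk}=c_kX_{1,k+1}\quad(2\le k\le q-1),\qquad a_qX_{qq}=0.
\]
Rows $q,q-1,\dots,2$ vanish in turn, so the solution is unique. Take $X=vv^\top$ with $v_1=\sqrt{b_1/a_1}$, $v_2=t$ and $v_{k+1}=a_kv_k^2/(c_kv_1)$. As $t\downarrow0$, the error has order $t$ and the residual has order $t^{2^{q-1}}$.

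Likewise, consider the exponential cone, the closure of $\{x\mid x_2>0,\ x_3\ge x_2e^{x_1/x_2}\}$, with the equation $ax_3=0$. The point $(-1,t,te^{-1/t})$ is at distance at least $t$ from $\F$. No H\"olderian bound holds for any $a\ne0$.
\end{example}

\subsection{The componentwise residual}
If $x$ solves the equations for data $D'$ with $|D'-D|\le\delta|D|$, then clearly $\omega(x)\le\delta$. We need the converse.

\begin{lemma}[Oettli and Prager \cite{OP}]\label{lem:op}
If $\omega(x)\le1/2$, then $x$ solves the equations for some $D'$ with the same pattern and $d(D,D')\le2\omega(x)$.
\end{lemma}
\begin{proof}
Let $t_i=r_i(x)/\sum_j|D_{ij}x_j|$ and $D'_{ij}=(1-t_i\sign(D_{ij}x_j))D_{ij}$. Then $\sum_jD'_{ij}x_j=0$. Moreover $|t_i|\le\omega(x)$, and $|\log(1+s)|\le2|s|$ for $|s|\le1/2$.
\end{proof}

\begin{remark}\label{rem:near}
We state the componentwise bounds for $x\in\K$. If we only know that $|\tilde x-x|\le\delta|x|$ for some $\tilde x\in\K$ and $\delta\le1/2$, then $\omega(\tilde x)\le2(\omega(x)+\delta)$, and the bounds can be applied to $\tilde x$. In the semidefinite case it suffices that $X+\delta\operatorname{Diag}(X)\succeq0$.
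\end{remark}

\section{Sign-convex sets and the distance to ill-posedness}\label{sec:tube}
We say that $D$ is \emph{solvable in} $C\subseteq\R^n$ if $r(x)=0$ for some $x\in C$. The set of such data need not be convex when $C$ is convex. It does retain a weak form of convexity, which is enough to control the volume of its neighbourhoods.

\subsection{Sign-convex sets}
A point $z\in\R^M$ is \emph{between} $p$ and $q$ if $z_e=p_e$ whenever $p_e=q_e$, and $z_e$ lies strictly between $p_e$ and $q_e$ for every other index $e$.

\begin{definition}
A set $Z\subseteq\R^M$ is \emph{sign-convex} if there is a labelling $\lambda:Z\to\{-1,0,1\}^M$ with the following property. If $p,q\in Z$ satisfy $\lambda_e(p)=\lambda_e(q)$ for all $e$ with $p_e\ne q_e$, then every neighbourhood of $p$ contains a point of $Z$ between $p$ and $q$.
\end{definition}

Sign-convexity is preserved by intersecting with a product of intervals, and by applying a continuous strictly increasing function to each coordinate.

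The next lemma bounds a neighbourhood of $Z$ by counting on coordinate sections, in the spirit of Vitushkin's variations \cite{YC}. A union bound over the labels would cost a factor $3^M$. We avoid it because a section with $k$ free coordinates involves only $3^k$ labels.

\begin{lemma}\label{lem:steiner}
Let $Z\subseteq[0,1]^M$ be compact and sign-convex, and let $h>0$. Then
\[
\vol\bigl(Z+[-h,h]^M\bigr)\le\vol(Z)+(1+6h)^M-1.
\]
\end{lemma}
\begin{proof}
Order $\R^M$ lexicographically. A \emph{local minimum} of a set $W$ is a point $p\in W$ that is the smallest point of $W\cap U$ for some neighbourhood $U$ of $p$. Let $\nu(W)$ be the number of local minima. If $W$ is nonempty and compact, then $\nu(W)\ge1$.

For $0\le k\le M$, $I\subseteq\{k+1,\dots,M\}$ and $\theta\in\R^{[M]\setminus I}$, define
\begin{gather*}
Z_{k,I}(\theta)=\{p\in Z\mid |p_e-\theta_e|\le h\text{ for }e\le k,\ \ p_e=\theta_e\text{ for }e>k,\ e\notin I\},\\
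V(k,I)=\int\nu(Z_{k,I}(\theta))\,d\theta.
\end{gather*}
All counting functions in this proof are Lebesgue measurable. Indeed, the existence of a smaller point within a given distance of $p$ is a $\sigma$-compact condition on $(\theta,p)$. The pairs being counted therefore form a Borel set, and the superlevel sets of the counts are projections of Borel sets.

We have $\vol(Z+[-h,h]^M)\le V(M,\emptyset)$ and $V(0,\emptyset)=\vol(Z)$. We first show that
\begin{equation}\label{eq:base}
V(0,I)\le3^{|I|}.
\end{equation}
Suppose that $q<p$ are local minima of $Z_{0,I}(\theta)$ whose labels agree on $I$. They differ only in coordinates from $I$. Hence there are points of $Z$ between them and arbitrarily close to $p$. These points belong to $Z_{0,I}(\theta)$ and are smaller than $p$, a contradiction. So the integrand is at most $3^{|I|}$. It vanishes outside the unit cube, and \eqref{eq:base} follows.

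Next we show that, for $k\ge1$,
\begin{equation}\label{eq:rec}
V(k,I)\le V(k-1,I)+2h\,V(k-1,I\cup\{k\}).
\end{equation}
Fix all coordinates of $\theta$ except $\theta_k$, and let $W$ be the corresponding set $Z_{k-1,I\cup\{k\}}$. Consider the points $p\in W$ with $p_k=s$ that are \emph{not} local minima of $W$. Let $n_+(s)$ count those that are local minima of $W\cap\{z_k\ge s\}$, and let $n_-(s)$ count those that are local minima of $W\cap\{z_k\le s\}$. A local minimum of both halves is a local minimum of $W$, so no point is counted twice. Every counted point is a local minimum of the section $W\cap\{z_k=s\}$. Thus
\begin{equation}\label{eq:sides}
n_+(s)+n_-(s)\le\nu(W\cap\{z_k=s\}).
\end{equation}
A local minimum of $W\cap\{|z_k-t|\le h\}$ either is a local minimum of $W$ or lies on one of the two bounding hyperplanes. Therefore
\begin{align*}
\nu(W\cap\{|z_k-t|\le h\})\le{}&\#\{\text{local minima $p$ of $W$ with }|p_k-t|\le h\}\\
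&+n_+(t-h)+n_-(t+h).
\end{align*}
The integral of the first term over $t\in\R$ is $2h\,\nu(W)$. By \eqref{eq:sides}, the integral of the other two is at most $\int\nu(W\cap\{z_k=s\})\,ds$. Integrating over the remaining coordinates gives \eqref{eq:rec}.

Finally, we apply \eqref{eq:rec} for $k=M,\dots,1$ and then \eqref{eq:base}:
\[
V(M,\emptyset)\le\sum_{I\subseteq[M]}(2h)^{|I|}V(0,I)\le\vol(Z)+\sum_{I\ne\emptyset}(6h)^{|I|}.\qedhere
\]
\end{proof}

For $Z\subseteq\R^M$, let $Z^\epsilon$ be the set of points whose distance to $Z$ in the maximum norm is less than $\epsilon$.

\begin{corollary}\label{cor:prob}
Let $Z$ be the union of an increasing sequence of closed sign-convex sets. Then
\[
\Pr[\theta\in Z^\epsilon]\le\Pr[\theta\in Z]+(1+6\phi\epsilon)^M-1.
\]
\end{corollary}
\begin{proof}
By monotone convergence we may assume that $Z$ is compact. We may also assume that all densities are positive: mix each with a standard Gaussian density and let the weight of the latter tend to zero. The distribution function of each $\theta_e$ is then strictly increasing and $\phi$-Lipschitz. Applied coordinatewise, these functions send $\theta$ to a uniform point of the unit cube and $Z$ to a compact sign-convex set $Z'$. They send $Z^\epsilon$ into $Z'+[-\phi\epsilon,\phi\epsilon]^M$. Now use Lemma~\ref{lem:steiner}.
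\end{proof}

\subsection{The componentwise distance to ill-posedness}
Let $Y_C\subseteq\R^M$ be the set of parameters whose data are solvable in $C$, and let $N_C$ be its complement.

\begin{proposition}\label{prop:sc}
Let $C$ be compact and convex. Then $Y_C$ is closed and sign-convex, and $N_C$ is the union of an increasing sequence of closed sign-convex sets.
\end{proposition}
\begin{proof}
We begin with a scalar construction. Let $a,a'$ have the same sign, and let $\xi,\xi'$ be real numbers such that $a=a'$ or $\sign\xi=\sign\xi'$. For $0<t<1$, put $\xi^t=(1-t)\xi+t\xi'$ and
\[
a^t=\begin{cases}\bigl((1-t)a\xi+ta'\xi'\bigr)/\xi^t&\text{if }a\ne a'\text{ and }\xi\ne0,\\
(1-t)a+ta'&\text{otherwise.}\end{cases}
\]
Then $a^t\to a$ as $t\downarrow0$, and $a^t$ lies strictly between $a$ and $a'$ if these differ. In all cases,
\begin{equation}\label{eq:mix}
a^t\xi^t=(1-t)a\xi+ta'\xi'.
\end{equation}

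The set $Y_C$ is closed because $C$ is compact. For each of its points choose a solution $x\in C$, and give the entry $(i,j)$ the label $\sign x_j$. Suppose that $D$ and $D'$, with chosen solutions $x$ and $x'$, have equal labels wherever they differ. Construct $D^t_{ij}$ from $(D_{ij},D'_{ij},x_j,x'_j)$. By \eqref{eq:mix}, the point $(1-t)x+tx'\in C$ solves the equations for $D^t$. The parameter of $D^t$ is between those of $D$ and $D'$ and tends to that of $D$. So $Y_C$ is sign-convex.

By strict separation of $0$ from the compact convex set $r(C)$, the set $N_C$ is the increasing union of the closed sets
\[
N_{C,k}=\{\theta\mid\text{some $y$ with }\norm{y}\le k\text{ has }y^\top r(x)\ge1\text{ for all }x\in C\}.
\]
For each point of $N_{C,k}$ choose such a $y$, and give the entry $(i,j)$ the label $\sign y_i$. This time construct $D^t_{ij}$ from $(D_{ij},D'_{ij},y_i,y'_i)$. With $y^t=(1-t)y+ty'$, equation \eqref{eq:mix} gives
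\[
(y^t)^\top D^t=(1-t)\,y^\top D+t\,y'^\top D'.
\]
Thus $y^t$ certifies that the parameter of $D^t$ belongs to $N_{C,k}$.
\end{proof}

\begin{definition}
The \emph{componentwise distance to ill-posedness} of $D$ relative to $C$ is
\[
\rho_C(D)=\inf\{d(D,D')\mid\text{exactly one of $D$ and $D'$ is solvable in }C\}.
\]
\end{definition}

This is the larger of the distances from $\theta$ to $Y_C$ and to $N_C$. Hence $\rho_C$ is either $1$-Lipschitz or identically infinite.

\begin{theorem}\label{thm:tube}
Let $C\subseteq\R^n$ be convex and $\sigma$-compact; for instance, $C$ may be any closed convex set. Then, for all $\epsilon>0$,
\[
\Pr[\rho_C(D)<\epsilon]\le16M\phi\epsilon.
\]
In particular, $\rho_C(D)>0$ for almost all $D$.
\end{theorem}
\begin{proof}
Write $C$ as an increasing union of compact convex sets $C_k$, and let $\Delta=(1+6\phi\epsilon)^M-1$. Since $Y_C=\bigcup_kY_{C_k}$, Proposition~\ref{prop:sc} and Corollary~\ref{cor:prob} give $\Pr[Y_C^\epsilon]\le\Pr[Y_C]+\Delta$. They also give
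\[
\Pr[N_C^\epsilon]\le\Pr[N_{C_k}^\epsilon]\le\Pr[N_{C_k}]+\Delta,
\]
and $\Pr[N_{C_k}]$ decreases to $\Pr[N_C]$. The sets $Y_C^\epsilon$ and $N_C^\epsilon$ cover $\R^M$, so their intersection has probability at most $2\Delta$. That intersection is the event $\rho_C<\epsilon$.

Put $z=6M\phi\epsilon$. If $z\le3/8$, then $2\Delta\le2(e^z-1)\le8z/3=16M\phi\epsilon$. Otherwise the claimed bound exceeds $1$. For the last assertion, take $\theta$ standard Gaussian and let $\epsilon\downarrow0$.
\end{proof}

\section{Error bounds}\label{sec:err}
Robinson \cite{Rob} repaired an approximate solution by mixing it with a Slater point. Here there may be no Slater point. We mix instead with solutions of problems in which a single coefficient has been changed.

Let $x\in\K$. Row $i$ is \emph{violated} if $r_i(x)\ne0$. Its \emph{pivot} is an index $j\in\{0,\dots,n\}$ that maximizes $|D_{ij}x_j|$. A \emph{corrector of strength $\beta>0$} for this row is a point $u\in\K$ with
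\[
r(u)=-\sign(r_i(x))\,\beta\,e_i.
\]

\begin{lemma}\label{lem:corr}
Let $0<\gamma\le1/2$ and $C\subseteq\K$. Suppose that $\rho_C(D)>2\gamma$ and that some $x\in C$ has $\omega(x)\le\gamma$.
\begin{enumerate}[label=$(\roman*)$]
\item The data $D$ are solvable in $C$.
\item For every nonzero entry $D_{ij}$ and every $\tau=\pm1$, some $u\in C$ satisfies $r(u)=\tau\gamma D_{ij}u_je_i$.
\item Let row $i$ be violated at $x$, with pivot $j$, and suppose that the $j$-th coordinate has constant sign on $C$. Then one of the two points in $(ii)$ is a corrector of strength $\gamma|D_{ij}u_j|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:op}, some data within distance $2\gamma$ of $D$ are solvable in $C$. Since $\rho_C(D)>2\gamma$, all such data are. This proves $(i)$. For $(ii)$, take a solution for the data in which $D_{ij}$ is replaced by $(1-\tau\gamma)D_{ij}$. For $(iii)$, note that $D_{ij}x_j\ne0$ and choose $\tau=-\sign(r_i(x)D_{ij}x_j)$.
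\end{proof}

\begin{lemma}\label{lem:mix}
Let $x\in\K$, and suppose that each violated row $i$ has a corrector $u^i$ of strength $\beta_i$. Then $\F$ contains a point
\[
x'=x+\sum_i\alpha_i(u^i-x),\qquad\alpha_i\ge0,\quad\sum_i\alpha_i<1.
\]
If moreover $\gamma>0$ and $\beta_i\ge\gamma|D_{ij}x_j|/2$ for every violated row $i$ with pivot $j$, then $\sum_i\alpha_i\le2M\omega(x)/\gamma$.
\end{lemma}
\begin{proof}
Put $t_i=|r_i(x)|/\beta_i$ and $\alpha_i=t_i/(1+\sum_kt_k)$. Then $r(x)+\sum_it_ir(u^i)=0$. As $r$ is affine and $\K$ is convex, $x'\in\F$. By the choice of the pivot, $|r_i(x)|\le M_i\,\omega(x)|D_{ij}x_j|$. Under the additional hypothesis, this gives $\alpha_i\le t_i\le2M_i\omega(x)/\gamma$.
\end{proof}

A corrector has to resemble $x$ in one coordinate only. For this reason, a small family of convex sets provides correctors for all points at once.

\begin{theorem}[Error bound with a universal constant]\label{thm:main}
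Let $\kappa(x)=5000\,\phi M^3\ell(x)^3/\eta$. With probability at least $1-\eta$, every $x\in\K$ with $\kappa(x)\omega(x)\le1$ satisfies
\[
\dist(x,\F)\le\kappa(x)\,\omega(x)\,(1+\norm{x}).
\]
In particular, on this event the existence of such an $x$ implies that \eqref{eq:feas} is feasible.
\end{theorem}
\begin{proof}
Consider the convex sets
\[
B_l=\{u\in\K\mid\norm{u}\le2^l\},\qquad B_{l,j,s,k}=\{u\in B_l\mid su_j\ge2^k\}.
\]
Here $l\ge1$ and $k$ are integers, $s=\pm1$, and $j$ runs over the at most $M$ nonzero columns of $A$. We assign the level $l$ to $B_l$ and the level $\max(l,|k|)$ to $B_{l,j,s,k}$. At most $1+2M(4\ell-1)\le8M\ell$ of the sets have level $\ell$. Put
\[
\epsilon_\ell=\frac{\eta}{256\,\phi M^2\ell^3}.
\]
By Theorem~\ref{thm:tube}, the following holds outside an event of probability at most $\sum_\ell\eta/(2\ell^2)<\eta$:
\begin{equation}\label{eq:event}
\rho_C(D)\ge\epsilon_\ell\quad\text{for every $\ell$ and every set $C$ of level at most }\ell.
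\end{equation}

Assume \eqref{eq:event}, and let $x$ be as in the statement. Put $\ell=\ell(x)$ and $\gamma=\epsilon_\ell/3$, so that $\omega(x)\le1/\kappa(x)<\gamma$. Let $l$ be the least positive integer with $\norm{x}\le2^l$. For a violated row $i$ with pivot $j$, take $C=B_l$ if $j=0$. Otherwise take $C=B_{l,j,s,k}$ with $s=\sign x_j$ and $k=\lfloor\log_2|x_j|\rfloor$.

The set $C$ contains $x$ and has level at most $\ell$. Every $u\in C$ satisfies $\sign u_j=\sign x_j$ and $|u_j|\ge|x_j|/2$. Lemma~\ref{lem:corr} therefore gives a corrector $u^i\in B_l$ of strength at least $\gamma|D_{ij}x_j|/2$. Since $\norm{u^i-x}\le3(1+\norm{x})$, Lemma~\ref{lem:mix} yields
\[
\dist(x,\F)\le\frac{6M}{\gamma}\,\omega(x)(1+\norm{x})=\frac{4608\,\phi M^3\ell^3}{\eta}\,\omega(x)(1+\norm{x}).\qedhere
\]
\end{proof}

\begin{remark}[Stability of the feasible set]
On the event \eqref{eq:event}, the conclusion at $x$ also holds with $D$ replaced by any $D'$ such that $\kappa(x)d(D,D')\le1$. Indeed, the sets used in the proof satisfy $\rho_C(D')\ge3\gamma-1/\kappa(x)>2\gamma$. Thus small relative changes of the data move solutions by a proportional amount, both from $D$ to $D'$ and from $D'$ to $D$.
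\end{remark}

If the constant is allowed to depend on the problem, the small coordinates of $x$ play no role.

\begin{theorem}[Global error bound]\label{thm:global}
For almost all data the following holds. If $\F=\emptyset$, then $\inf_\K\omega>0$. If $\F\ne\emptyset$, then there is $\kappa>0$ such that
\[
\dist(x,\F)\le\kappa\,\omega(x)\,(1+\norm{x})\log^3(2+\norm{x})\qquad\text{for all }x\in\K.
\]
\end{theorem}
\begin{proof}
Take $\theta$ standard Gaussian. Almost every $D$ satisfies \eqref{eq:event} for some $\eta>0$. By Theorem~\ref{thm:tube}, we may also assume that, for some $\gamma_0\in(0,1/2]$, we have $\rho_C(D)>2\gamma_0$ when $C$ is $\K$ or one of the sets $H_{j,s}=\{u\in\K\mid su_j>0\}$. If $\F=\emptyset$, Lemma~\ref{lem:corr}$(i)$ shows that $\omega>\gamma_0$ on $\K$.

Suppose that $\F\ne\emptyset$. For each $H_{j,s}$ that contains a point with $\omega\le\gamma_0$, fix the points given by Lemma~\ref{lem:corr}$(ii)$, with $\gamma_0$ in place of $\gamma$, for the entries of column $j$. They form a finite set $U$. Choose $\mu\in(0,1]$ so that each of these points has $|u_j|\ge\mu$ for its own index $j$.

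Let $x\in\K$, let $l$ be the least positive integer with $\norm{x}\le2^l$, and put $\gamma=\min(\epsilon_l/3,\mu\gamma_0)$. Then $1/\gamma=O(\log^3(2+\norm{x}))$. If $\omega(x)>\gamma$, the claim follows from $\dist(x,\F)\le\norm{x}+\dist(0,\F)$.

Otherwise, consider a violated row with pivot $j$. If $|x_j|\ge1$, the set used in the proof of Theorem~\ref{thm:main} has level $l$, and it provides a corrector as before. If $|x_j|<1$, then $U$ contains a corrector of strength at least $\gamma_0\mu|D_{ij}|\ge\gamma|D_{ij}x_j|$. All these correctors have norm $O(1+\norm{x})$, and Lemma~\ref{lem:mix} finishes the proof.
\end{proof}

For objective values there is an explicit bound that does not involve $\ell(x)$ or $\norm{x}$. It is linear in the residual up to a logarithmic factor.

\begin{proposition}[Optimal values]\label{prop:value}
Fix a function $f:\K\to[0,1]$ with closed convex sublevel sets. Let $v=\inf_\F f$, with $v=1$ if $\F=\emptyset$. With probability at least $1-\eta$, every $x\in\K$ with $0<\omega(x)\le1/2$ satisfies
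\[
f(x)\ge v-\frac{258\,\phi M}{\eta}\,\omega(x)\log_2^2\frac1{\omega(x)}.
\]
\end{proposition}
\begin{proof}
For $k\ge1$, let $T_k$ be the number of $t\in\{2^{-k},2\cdot2^{-k},\dots,1\}$ with $\rho_{\{f\le t\}}(D)<2^{2-k}$. By Theorem~\ref{thm:tube}, its expectation is at most $64\phi M$. By Markov's inequality, with probability at least $1-\eta$ we have $T_k\le128\phi Mk^2/\eta$ for all $k$.

Let $2^{-k-1}<\omega(x)\le2^{-k}$. By Lemma~\ref{lem:op}, every grid value $t$ with $f(x)\le t<v$ is counted by $T_k$. Hence $v-f(x)\le(T_k+1)2^{-k}$, which gives the claim.
\end{proof}

\subsection{Coordinatewise error bounds and semialgebraic sets}\label{sec:coord}
Solutions of conic problems can have coordinates of very different sizes, and a bound on $\dist(x,\F)$ says little about the small ones. With a larger constant, we can control all coordinates.

\begin{proposition}\label{prop:coord}
Let $\hat\kappa(x)=4\phi M^2(7\ell(x))^{n+2}/\eta$. With probability at least $1-\eta$, for every $x\in\K$ with $\hat\kappa(x)\omega(x)\le1$ there is $x'\in\F$ such that
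\[
|x'-x|\le\hat\kappa(x)\,\omega(x)\,|x|.
\]
\end{proposition}
\begin{proof}
Let $\mathcal Q_\ell$ be the family of boxes in $\R^n$ each of whose factors is $\{0\}$ or $\pm[2^k,2^{k+1}]$ for an integer $k$ with $|k|\le\ell$. It has $(4\ell+3)^n\le(7\ell)^n$ members. Put
\[
\gamma_\ell=\frac{\eta}{96\,\phi M\ell^2(7\ell)^n}.
\]
By Theorem~\ref{thm:tube}, with probability at least $1-\eta$ we have $\rho_{\K\cap Q}(D)\ge3\gamma_\ell$ for all $\ell$ and all $Q\in\mathcal Q_\ell$.

Given $x$ as in the statement, let $\ell=\ell(x)$ and choose $Q\in\mathcal Q_\ell$ containing $x$. Then $\omega(x)\le\gamma_\ell$. Every $u\in Q$ has the signs of $x$ and satisfies $|u|\ge|x|/2$ and $|u-x|\le|x|$. Lemmas~\ref{lem:corr} and~\ref{lem:mix}, with $C=\K\cap Q$, give $x'\in\F$ such that $|x'-x|\le(2M/\gamma_\ell)\,\omega(x)|x|$. Finally, $2M/\gamma_\ell\le\hat\kappa(x)$.
\end{proof}

\begin{theorem}[Error bound for semialgebraic sets]\label{thm:sa}
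Suppose that $\K$ is also semialgebraic. For all data outside a semialgebraic set of dimension less than $M$, there is $\kappa>0$ with the following property. For every $x\in\K$ with $\kappa\omega(x)\le1$, some $x'\in\F$ satisfies
\begin{equation}\label{eq:sa}
|x'-x|\le\kappa\,\omega(x)\,|x|.
\end{equation}
If such data are feasible, then there is $\kappa'>0$ such that
\[
\dist(x,\F)\le\kappa'\,\omega(x)\,(1+\norm{x})\qquad\text{for all }x\in\K.
\]
\end{theorem}
\begin{proof}
Almost every $D$ satisfies the conclusion of Proposition~\ref{prop:coord} for some $\eta>0$. Fix such a $D$. For $R\ge2$, let $g(R)$ be the infimum of the numbers $\kappa\ge1$ for which the stated property holds at all $x\in\K$ of norm at most $R$ whose nonzero coordinates have absolute value at least $1/R$. The property persists when $\kappa$ is increased.

The function $g$ is nondecreasing, and $g(R)=O(\log^{n+2}R)$. By the Tarski--Seidenberg theorem it is semialgebraic. A positive semialgebraic function is asymptotic to $cR^a$ as $R\to\infty$, for some $c>0$ and some rational $a$; see \cite{DM}. Here $a$ must be zero. So $g$ is bounded, and $\kappa=1+\sup g$ works.

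The data for which no $\kappa$ exists form a semialgebraic set of measure zero, hence of dimension less than $M$. The last assertion follows from \eqref{eq:sa} when $\kappa\omega(x)\le1$, and from $\dist(x,\F)\le\norm{x}+\dist(0,\F)$ otherwise.
\end{proof}

\subsection{Error bounds for the usual residual}\label{sec:usual}
In this subsection $\K$ is a closed convex cone. For $J\subseteq[n]$, let $\R^J$ be the subspace of vectors supported in $J$, and let $\K_J=\K\cap\R^J$. Let $\psi:[0,\infty)\to[0,\infty)$ be concave, nondecreasing and not identically zero, with $\psi(0)=0$ and
\begin{equation}\label{eq:psi}
\dist(x,\K_J)\le\psi(\dist(x,\R^J))\qquad\text{for all $J$ and all }x\in\K\text{ with }\norm{x}\le1.
\end{equation}
We write $\psi^d$ for the $d$-fold composition of $\psi$, with $\psi^0(t)=t$.

The next result composes residual functions along a chain, as in \cite{Lou}. For almost all data, the chain can be built from coordinate sections of $\K$, and amenability is not needed.

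\begin{theorem}\label{thm:usual}
For almost all feasible data the following holds. Let $J_*$ be the set of coordinates that do not vanish identically on $\F$, and let $d=n-|J_*|$.
\begin{enumerate}[label=$(\roman*)$]
\item $\F\cap\ri\K_{J_*}\ne\emptyset$.
\item For every bounded set $B\subseteq\R^n$ there is $\kappa>0$ such that
\[
\dist(x,\F)\le\kappa\,\psi^d\bigl(\dist(x,\K)+\norm{Ax-b}\bigr)\qquad\text{for all }x\in B.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Split $\K$ into at most $3^n$ classes according to the sign vector of a point. The classes are convex and $\sigma$-compact. For almost all $D$, there is $\gamma\in(0,1/2]$ such that $\rho_C(D)>2\gamma$ for every class $C$. Since $\F$ is convex, it contains a point $x^*$ whose support is exactly $J_*$.

$(i)$ Take $p\in\ri\K_{J_*}$. For small $t>0$, the point $x=x^*+tp$ belongs to $\ri\K_{J_*}$ and to the class $C$ of $x^*$, and $\omega(x)\le\gamma$. Lemma~\ref{lem:corr} gives correctors in $C\subseteq\K_{J_*}$. The feasible point from Lemma~\ref{lem:mix} puts positive weight on $x$, so it lies in $\ri\K_{J_*}$.

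$(ii)$ We claim that for every $J\supsetneq J_*$ there are $j\in J\setminus J_*$ and $c>0$ such that
\begin{equation}\label{eq:step}
|x_j|\le c\norm{r(x)}\qquad\text{for all }x\in\K_J.
\end{equation}
Suppose not, and let $\delta>0$. For each $j\in J\setminus J_*$, choose $u^j\in\K_J$ with $\norm{r(u^j)}<\delta|u^j_j|$. In $\R^{n+1}$, form
\[
w=\alpha_0(1,x^*)+\sum_{j\in J\setminus J_*}\alpha_j\frac{(1,u^j)}{|u^j_j|},
\]
where the coefficients are independent and uniform on $(0,1)$. Each $w_j$ with $j\in J\cup\{0\}$ has a density bounded independently of $\delta$. So for some $c_0>0$ independent of $\delta$, there is a choice of coefficients for which all these $|w_j|$ are at least $c_0$. Also $\norm{Dw}\le n\delta$. The point $x=(w_1,\dots,w_n)/w_0$ therefore lies in $\K$, has support $J$, and satisfies $\omega(x)=O(\delta)$. For small $\delta$, Lemma~\ref{lem:corr}$(i)$ gives a feasible point in the class of $x$. This contradicts $J\ne J_*$ and proves the claim.

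We obtain a chain $[n]=J_0\supsetneq\dots\supsetneq J_d=J_*$ in which each step removes one index satisfying \eqref{eq:step}. Let $x\in B$ and $\epsilon=\dist(x,\K)+\norm{r(x)}$. Let $x^0$ be the projection of $x$ onto $\K$, and let $x^{k+1}$ be the projection of $x^k$ onto $\K_{J_{k+1}}$. These projections do not increase the norm. Put $\delta_k=\epsilon+\norm{x-x^k}$. Then $\delta_0\le2\epsilon$ and $\norm{r(x^k)}=O(\delta_k)$. By \eqref{eq:step}, $\dist(x^k,\R^{J_{k+1}})=O(\delta_k)$.

Concavity gives $\psi(ct)\le c\psi(t)$ for $c\ge1$, and $t=O(\psi(t))$ on bounded intervals. Hence \eqref{eq:psi}, after scaling, yields $\delta_{k+1}=O(\psi(\delta_k))$. It follows that $\delta_d=O(\psi^d(\epsilon))$.

Finally, a closed convex set and an affine space that meets its relative interior satisfy a Lipschitzian error bound on bounded sets \cite[Corollary~3]{BBL}. By $(i)$, we get $\dist(x^d,\F)=O(\norm{r(x^d)})=O(\delta_d)$, and so $\dist(x,\F)=O(\delta_d)$.
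\end{proof}

We say that a feasible problem has a \emph{H\"olderian error bound} if, for some $a\in(0,1]$, we have $\dist(x,\F)=O\bigl((\dist(x,\K)+\norm{Ax-b})^a\bigr)$ on every bounded set. The bound is \emph{Lipschitzian} if $a=1$.

\begin{corollary}\label{cor:char}
For a closed convex cone $\K\subseteq\R^n$, the following are equivalent.
\begin{enumerate}[label=$(\roman*)$]
\item For every pattern, almost every feasible problem has a H\"olderian error bound.
\item For every $J\subseteq[n]$, the problem of finding $x\in\K\cap\R^J$ has a H\"olderian error bound.
\end{enumerate}
The same equivalence holds for Lipschitzian error bounds.
\end{corollary}
\begin{proof}
The equations $a_jx_j=0$, $j\notin J$, describe $\R^J$ for all nonzero coefficients $a_j$. So $(i)$ implies $(ii)$. Conversely, $(ii)$ gives \eqref{eq:psi} with $\psi(t)=ct^a$, and Theorem~\ref{thm:usual} gives the exponent $a^d$.
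\end{proof}

For example, let $\K$ be a product of $p$-cones $\{(t,y)\mid t\ge\norm{y}_p\}$ in these coordinates. Setting coordinates of $y$ to zero preserves membership, and $\norm{(t,y)}=O(t)$ on each factor. Thus \eqref{eq:psi} holds with a linear $\psi$. Almost every feasible problem of every pattern then has a Lipschitzian error bound, although the worst-case exponents are smaller than one \cite{LLP2}.

\subsection{Limits of the results}
\begin{example}[Exceptional data]\label{ex:exc}
Let $\K=\{x\in\R^3\mid x_1\ge\norm{(x_2,x_3)}\}$, with the equations $x_1=1$ and $x_2=1$. The point $(\sqrt{1+t^2},1,t)$ has $\omega\le t^2/4$ and is at distance at least $|t|$ from $\F$. So ``almost all'' cannot be replaced by ``all'' in Theorem~\ref{thm:global}.
\end{example}

\begin{example}[The factor $\ell(x)$]\label{ex:range}
Let $T=2^h$ with an integer $h\ge2$, and let $q_1,\dots,q_T$ be the vertices of $[0,1]^h$. Let $\K\subseteq\R^{h+2}$ be the convex hull of the points
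\[
p_k=(q_k,\ T^{-k}s_k,\ T^{-k}),\qquad s_k=1+k/T.
\]
Consider one equation $ax_{h+1}=a'x_{h+2}$ with positive coefficients, so that $M=2$. Suppose that $s=a'/a\in[3/2,2]$. For standard Gaussian $\theta$, this event has a fixed positive probability.

Choose $k$ with $1/T\le s-s_k<2/T$. Then $\omega(p_k)\le1/T$ and $\ell(p_k)\le h2^h$. A feasible convex combination $\sum_i\alpha_ip_i$ satisfies $\sum_i\alpha_iT^{-i}(s_i-s)=0$. The positive terms have $i>k$ and add up to at most $T^{-k-1}/2$. Hence $\alpha_k\le1/2$. On the cube, the $1$-norm distance to $q_k$ is affine, and it is at least $1$ at every other vertex. It follows that $\dist(p_k,\F)\ge1/(2\sqrt h)$.

Since $\norm{p_k}\le\sqrt{h+1}$, any constant that is valid at $p_k$ in Theorem~\ref{thm:main} is at least $2^h/(4h+4)$. So $\ell(x)^3$ cannot be replaced by a power of $\ell(x)$ with exponent below one, even if a factor polynomial in $n$ is allowed.
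\end{example}

\begin{example}[Coordinatewise bounds]
The constant in \eqref{eq:sa} can be exponential in $n$. Take Khachiyan's set $\K=\{x\mid x_{j+1}\ge x_j^2,\ j<n\}$ with the equation $x_1=\beta$, for any $\beta>0$. For small $\delta>0$, the point $x_j=((1-\delta)\beta)^{2^{j-1}}$ has $\omega(x)\le\delta$. Every feasible $x'$ has $x'_n\ge(1+2^{n-1}\delta)x_n$. Thus $\kappa\ge2^{n-1}$.

Semialgebraicity cannot be omitted from Theorem~\ref{thm:sa}. Let $\K=\{x\in\R^4\mid x_3\ge e^{x_1},\ x_4\ge e^{-x_2}\}$, with the equation $x_2=ax_1$ for any $a>0$. For $t,\delta>0$, the point
\[
x=\bigl(t,\ a(1+\delta)t,\ e^t,\ e^{-a(1+\delta)t}\bigr)
\]
has $\omega(x)\le\delta$ and $x_3^ax_4=e^{-a\delta t}$, while $x_3^ax_4\ge1$ on $\F$. For $\delta\le1/\kappa$, the bound \eqref{eq:sa} would give $(1+\kappa\delta)^{1+a}\ge e^{a\delta t}$. This forces $\kappa\ge at/(1+a)$ for every $t$, which is impossible.
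\end{example}

\section{Conclusion and open problems}\label{sec:conc}
A sparsity pattern can force the worst H\"older exponents for the usual residual. For the componentwise residual, every closed convex set and every pattern admit an error bound that is Lipschitzian on bounded sets, for almost all feasible data. Under random relative perturbations, the constant can be estimated without any information about the set. We end with three questions.
\begin{enumerate}
\item \emph{What are the optimal powers of $M$ and $\ell(x)$ in Theorem~\ref{thm:main}?} By Example~\ref{ex:range}, the power of $\ell(x)$ lies between $1$ and $3$.
\item \emph{For symmetric cones, can $\ell(x)^3$ be replaced by a polynomial in the dimension?} The polytope in Example~\ref{ex:range} is given by exponentially many vertices, so that example does not settle this.
\item \emph{What happens when coefficients are tied together?} In Hankel and Toeplitz data, one parameter occurs in several rows and columns. The construction in Proposition~\ref{prop:sc} moves entries separately and does not preserve such ties.
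\end{enumerate}

\end{document}
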